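# Doubly-regularized Spectral Risk Minimization in $M$ Bits: Error $\tilde\Theta(1/(nM^2))$ from Sweeps and Uniform Draws

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic methods for spectral risk minimization (SRM), such as PSG-SRM, keep a table with an entry for each of the $n$ training samples. We determine how much accuracy is lost when the memory is cut to $M$ bits. The algorithm may draw uniformly random samples and make uninterrupted sweeps through the data in a fixed order. For every non-constant Lipschitz spectrum, $Pn$ such queries leave a worst-case mean squared error of $\Omega(1/(nM^2P^3))$ whenever $MP^2\le cn$, even for one-dimensional quadratic losses. Conversely, fix a positive $\chi^2$ shift cost and the conditioning, and allow any convex regularizer with bounded domain. Then a proximal method reaches error $\tilde O(1/(nM^2))$ with polylogarithmic $P$, provided that $M\le n$ exceeds the dimension by a polylogarithmic factor. The lower bound rests on an exact decoupling lemma that handles sweeps and random draws together.

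## 1 Introduction

The **doubly-regularized SRM model** with the $\chi^2$ divergence is

$$\min_{w\in\mathbb R^d} f(w)+g(w),\qquad f(w):=\max_{q\in\mathcal P(\sigma)}\Big\{\sum_{i=1}^n q_i\ell_i(w)-\nu n\|q-1_n/n\|_2^2\Big\}. \tag{1}$$

Here $\mathcal P(\sigma)$ is the convex hull of the permutations of a spectrum $\sigma$, $\nu$ is the shift cost, and $g$ is a possibly non-differentiable regularizer. We write $w^*$ for the minimizer.

The PSG-SRM paper [1] adds a proximal step to PROSPECT [2] and states that $O(n\ln(n/\varepsilon))$ iterations give $\mathbb E\|w-w^*\|^2\le\varepsilon$. Nothing below relies on that bound. The method stores $n$ gradients to reduce variance and $n$ losses to reduce bias. For an ordinary average of losses, tables can be avoided, since one sweep computes the exact gradient. In (1), however, the weight of a sample depends on its rank. This raises the question of **how far the loss table can be shrunk**.

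Under the assumptions of Section 2, with polylogarithmically many passes, the optimal mean squared error is

$$\tilde\Theta\Big(\frac1{nM^2}\Big)\qquad\text{for } d\cdot\mathrm{polylog}\le M\le n/\mathrm{polylog}. \tag{2}$$

In fixed dimension, polylogarithmic memory therefore stops at error about $1/n$. Error $n^{-2}$ takes about $\sqrt n$ bits, and error $n^{-3}$ takes nearly a full table.

Two obstacles stand in the way of (2). First, streaming lower bounds split the data between two parties, but random draws switch between the parties about $n$ times per pass. Lower bounds for random draws, in turn, do not allow sweeps. Second, the weights in (1) solve an isotonic regression on all $n$ losses, which a small memory cannot hold.

**Our contributions** are as follows.

**1.** We prove a decoupling lemma. Even if the draws visit every sample many times, they can be represented exactly as if a random fraction of the samples had never been drawn. The cost in relative entropy is $O(MP)$.

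**2.** We deduce the lower bound $\Omega(1/(nM^2P^3))$ for $MP^2\le cn$, every non-constant Lipschitz spectrum, and every $\nu\ge0$.

**3.** For fixed $\nu>0$, we give a proximal method that matches this bound in $n$ and $M$, up to logarithms.

Table 1: Memory and accuracy for (1).

| Result | Queries | Memory | Mean squared error |
|---|---|---|---|
| PSG-SRM, as stated in [1] | $O(n\ln(n/\varepsilon))$ | $O(nd)$ numbers | $\varepsilon$ |
| **Theorem 1** ($MP^2\le cn$) | $Pn$ | $M$ bits | $\Omega(1/(nM^2P^3))$ |
| **Theorem 2** ($K\le n$) | $\tilde O(n)$ | $\tilde O(d+K)$ bits | $\tilde O(1/(nK^2))$ |

## 2 Preliminaries and Related Works

### 2.1 Problem Class

The spectrum is $\sigma_i=\int_{(i-1)/n}^{i/n}s$. The density $s:[0,1]\to[0,\infty)$ has integral one, is nondecreasing and $\Gamma$-Lipschitz, and satisfies $\omega:=s(1)-s(0)>0$. This includes the exponential spectral risk and the $b$-extremile with $b\ge2$. It excludes the mean and CVaR.

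The regularizer $g$ is known, proper, lower semicontinuous and convex, with domain in the unit ball. On that ball, each $\ell_i$ is $\mu$-strongly convex and $L_\ell$-smooth, with $|\ell_i|\le G$ and $\|\nabla\ell_i\|\le G$. In upper bounds, constants may depend on $s,\nu,\mu,L_\ell,G$, and $\tilde O$ also hides powers of $\ln(nd)$.

### 2.2 Access Model

An **$(M,P)$-algorithm** keeps a state of $M$ bits and makes at most $Pn$ queries, where $M$ and $P$ are positive integers. Its state selects one of three operations.

- A **draw** queries a fresh uniformly random index.
- A **sweep** queries $1,\dots,n$ in order, without interruption.
- **Halting** outputs a point $\hat w$ determined by the state.

After each query, the state is updated by an arbitrary randomized rule. In the lower bound, a query reveals $i$ and the whole function $\ell_i$. The upper bound uses only $i$, $\ell_i(w)$ and $\nabla\ell_i(w)$ at the current iterate. Computation is not charged.

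PSG-SRM, PROSPECT, SOREL [3] and minibatch SGD with replacement all access data in this way. DRAGO [4] does not, because it interleaves draws with a cyclic scan.

### 2.3 Memory Lower Bounds

Raz and Zhan [5] introduced the model with draws alone, and Dinur [6] treated bounded error. Their basic hard functions, parity and majority, take only one sweep. Garg et al. [7] develop this model further and note that it is incomparable with multi-pass streaming. Our model contains both.

For sweeps alone, the closest result is by Gopalan et al. [8]. Two parties holding the laws of $X$ and $Y$ need $\tilde\Theta(\epsilon^{-2/3})$ bits to estimate $\Pr[X\ge Y]$ within $\epsilon$. This corresponds to squared error $M^{-3}$, a rate that Theorem 2 beats by using draws. Memory bounds for general convex optimization [9, 10] come from high dimension, whereas ours holds for $d=1$.

The last step of our lower bound is an entropy version of the Gap-Hamming anti-concentration argument [11, 12]. The decoupling step is related in spirit to coordinatewise comparison with erasure channels [13] and to nonnegative junta decompositions [14].

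### 2.4 Isotonic Regression

Let $\nu>0$ and $u_i=\ell_i(w)/(2\nu)$. For the analysis, label the samples so that $u$ is increasing. If $q$ is the maximizer in (1), then $nq$ is the Euclidean projection of $u$ onto $\mathcal P(n\sigma)$. Let $y$ be the least-squares nondecreasing fit to $(u_i-n\sigma_i)_i$. We use three standard facts [2, 15, 16].

- **(F1)** We have $nq=u-y$ and $\nabla f(w)=\frac1n\sum_i(u_i-y_i)\nabla\ell_i(w)$. Both $y$ and $u-y$ are nondecreasing.
- **(F2)** If $y$ is the nondecreasing fit to a sequence $e$, then $j=\#\{i:y_i\le c\}$ minimizes $\sum_{i\le j}(e_i-c)$.
- **(F3)** The nondecreasing fit constrained to an interval is the unconstrained fit clipped to that interval.

Our estimator combines these facts with stratification, as in [8], and multilevel Monte Carlo [17], which Levy et al. [18] applied to robust optimization.

## 3 Methodology

### 3.1 A One-dimensional Hard Instance

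Put $G_0=2+(4+16\nu)\Gamma$.

**Lemma 1.** *Let $\nu\ge0$, let $k\ge1$ satisfy $m:=\lfloor\omega n/(20\Gamma k)\rfloor\ge1$, and put $\Delta=\omega m/(4n^2)$. There is a family of instances indexed by $x\in[-1,1]^k$ and $a\in\{0,1\}^{k\times m}$, with $d=\mu=L_\ell=1$, $G=G_0$, and $g$ the indicator of $[-1,1]$. Each of the last $km$ losses depends on its own bit of $a$, and the others depend only on $x$. Moreover,*

$$w^*=-\sum_{j=1}^k x_jV_j(\bar a_j),\qquad \bar a_j=\sum_{i=1}^m a_{ji}, \tag{3}$$

*for fixed functions $V_j$ with $V_j(t+1)-V_j(t)\ge\Delta$ for $0\le t<m$.*

Appendix A.1 contains the proof. Each $x_j$ is the slope of a group of losses, and the bits $a_{ji}$ shift the ranks of that group.

### 3.2 Decoupling Draws from Sweeps

A *$p$-random set* contains each index independently with probability $p$.

**Lemma 2** (Replacement). *Let $a$ be a uniform bit string, $I$ a $\frac13$-random set, and $J,R$ two $p$-random sets with $0<p\le1$, all independent. For every function $\varphi(I,a_I)\ge0$ there is a function $\tilde\varphi(J,R,a)\ge0$ that does not depend on $a_{J\setminus R}$ and satisfies*

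$$\mathbb E_R\,\tilde\varphi(J,R,a)=\mathbb E_I\,\varphi(I,a_I)\quad\text{for all }J,a,\qquad\quad \mathbb E\tilde\varphi^2\le\mathbb E\varphi^2.$$

Appendix A.2 contains the proof. The identity holds for *every* $J$, so one $J$ can serve all batches of draws. Much of $J$ then stays hidden for the whole run.

**Lemma 3** (Decoupling). *Let the last losses depend on one bit of a uniform string $a$ each, and the others on an independent variable $x$. Fix an $(M,P)$-algorithm and put $N=3P+1$. There is a joint law $\mathbb P$ of $x$, $a$, a finite transcript $\Pi$ and a set $U$ of bit positions with the following properties.*

1. *The triple $(x,a,\Pi)$ can be coupled with a run on $(x,a)$ so that a function of $\Pi$ equals the output, except with probability $Ne^{-n/200}$.*
2. *Given $\Xi=(\Pi,U,a_{U^c})$, the variables $x$ and $a_U$ are independent.*
3. *$\mathrm{KL}(\mathbb P\|\mathbb Q)\le3N(M+1)$. Under $\mathbb Q$ the four variables are independent, $x$ and $a$ have their given laws, $\Pi$ is uniform, and $U$ is $p_0$-random for some $p_0\ge1/(4N)$.*

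Appendix A.3 contains the proof. Given $\Xi$, the minimizer (3) is an inner product of two independent vectors of high entropy, so it cannot be concentrated.

**Theorem 1** (Lower Bound). *There is $c>0$, depending only on $\omega$ and $\Gamma$, with the following property. If $\nu\ge0$ and $MP^2\le cn$, every $(M,P)$-algorithm satisfies*

$$\mathbb E|\hat w-w^*|^2\ge\frac{c}{nM^2P^3}$$

*on some instance from Lemma 1.*

Appendix A.4 contains the proof.

### 3.3 Proximal Gradient with a Small Table

Fix $\nu>0$, $1\le K\le n$ and $w$. Round each $u_i$ down to a multiple of $n^{-4}$ and add $n^{-6}$ times its original index. This makes the values distinct. Since projection is non-expansive, it changes the gradient in (F1) by $O(n^{-4})$. Let $\rho$ be a constant bound on $|u_i|+s(1)$.

Cut the real line at every $\lceil n/K\rceil$-th order statistic of $u$, and at the multiples of $1/K$ in $[-\rho-1,\rho+1]$. This gives $O(K)$ **cells**. A nonempty cell $l$ has length at most $1/K$ and holds $n_l\le2n/K$ values. The **table** stores each cell's endpoints, count and extreme values. Parallel bisection builds it in $O(\ln n)$ sweeps and $\tilde O(K)$ bits.

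Let $y^{(l)}$ be the nondecreasing fit to $u_i-n\sigma_i$ over cell $l$ alone.

**Lemma 4** (Estimating One Weight). *Given the table, there are two procedures with outputs in $[-\rho,\rho]$.*

- *For $4^r\le n_l$, $\mathrm{LOCAL}(l,r,\bar u)$ uses $O(4^r\ln n)$ uniform samples from cell $l$ and $\tilde O(1)$ bits. It estimates $y_i^{(l)}$ with mean squared error $\tilde O(4^{-r}K^{-2})$ for each $i$ in the cell with $|u_i-\bar u|\le2^{-r}/K$.*
- *For $2^t\le2\sqrt K$, $\mathrm{GLOBAL}(t,u_i)$ uses one sweep, $O(n\ln n)$ draws, $\tilde O(2^t)$ bits and no other randomness. It estimates $y_i$ with mean squared error $\tilde O(4^{-t}/(nK))$.*

Appendix A.5 contains the proof. Algorithm 1 combines many cheap estimates with a few accurate ones. All its gradients are evaluated at $w$.

---

**Algorithm 1:** One small-table proximal step

**Require:** $w$, $K$, and $L_f=L_\ell+G^2/(2\nu)$.

1. Build the table. For each nonempty cell, run $\mathrm{GLOBAL}(0,\cdot)$ at its two extreme values to get $\hat y_l^-$ and $\hat y_l^+$. These calls share their queries.
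2. Define the following estimates, which are evaluated only when needed. For $i$ in cell $l$:
   - $Y_{-1}(i)=\hat y_l^-$.
   - For $0\le r\le r_l:=\lfloor\log_4n_l\rfloor$, cut the cell into $2^r$ equal bins, and let $\bar u$ be the left end of the bin of $u_i$. With fresh samples, set $Y_r(i)=\min\{\max\{\mathrm{LOCAL}(l,r,\bar u),\hat y_l^-\},\hat y_l^+\}$.
   - For $0\le t\le t^*:=\lceil\log_4K\rceil$, set $Z_t(i)=\mathrm{GLOBAL}(t,u_i)$. All these calls share one new batch of queries.
3. For each $l$ and $0\le r\le r_l$, let $E_{l,r}$ average $\lceil n_l4^{-r}\rceil$ copies of $(Y_r(i)-Y_{r-1}(i))\nabla\ell_i$, with $i$ uniform in cell $l$.
4. For each $l$, let $E'_l=(Z_0(i)-Y_{r_l}(i))\nabla\ell_i$ for one uniform $i$ in cell $l$.
5. For $1\le t\le t^*$, let $E''_t$ average $\lceil K2^{-t}\rceil$ copies of $(Z_t(i)-Z_{t-1}(i))\nabla\ell_i$, with $i$ uniform in $[n]$. All indices in steps 3–5 are independent.
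6. Set
$$v=\frac1n\sum_i(u_i-Y_{-1}(i))\nabla\ell_i-\sum_l\frac{n_l}n\Big(E'_l+\sum_rE_{l,r}\Big)-\sum_tE''_t.$$

**Ensure:** $\operatorname{prox}_{g/L_f}(w-v/L_f)$.

---

### 3.4 Convergence Analysis and Memory Cost

**Theorem 2** (Upper Bound). *Let $\nu>0$ and $1\le K\le n$. For the class of Section 2.1, $O(\ln n)$ steps of Algorithm 1 from $w=0$ can be implemented with $\tilde O(n)$ queries and $\tilde O(d+K)$ bits, and give*

$$\mathbb E\|\hat w-w^*\|^2=\tilde O\Big(\frac1{nK^2}\Big).$$

Appendix A.6 contains the proof.

**Corollary 1.** *Fix $\nu>0$, $\mu\le1\le L_\ell$ and $G\ge G_0$. Let $P=\lceil\ln^C(nd)\rceil$ for a sufficiently large constant $C$. For $2dP\le M\le cn/P^2$, the best worst-case mean squared error of an $(M,P)$-algorithm is $\tilde\Theta(1/(nM^2))$.*

For the upper bound, take $K=\lfloor M/(2P)\rfloor$ in Theorem 2. For the lower bound, add $\frac12\sum_{j\ge2}w_j^2$ to the losses of Theorem 1 and let $g$ be the indicator of the unit ball.

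## 4 Conclusion and Discussion

For non-constant Lipschitz spectra, fixed conditioning and polylogarithmically many passes, the tables of PSG-SRM can be compressed at the price (2), and no better up to logarithms. Random draws improve the accuracy obtainable from a small table, but they cannot replace the table.

We do not claim that the dependence on $P$ or on the conditioning is optimal, and we have not optimized arithmetic cost. The lower bound does not cover indices chosen by the algorithm, reshuffled sweeps, or draws made during a sweep.

## References

[1] *A Proximal Stochastic Gradient Method for Doubly-regularized Spectral Risk Minimization.* Manuscript.

[2] R. Mehta, V. Roulet, K. Pillutla, Z. Harchaoui. Distributionally robust optimization with bias and variance reduction. ICLR, 2024.

[3] Y. Ge, R. Jiang. SOREL: A stochastic algorithm for spectral risks minimization. arXiv:2407.14618.

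[4] R. Mehta, J. Diakonikolas, Z. Harchaoui. Drago: Primal-dual coupled variance reduction for faster distributionally robust optimization. arXiv:2403.10763.

[5] R. Raz, W. Zhan. The random-query model and the memory-bounded coupon collector. ITCS, 2020.

[6] I. Dinur. Time-space lower bounds for bounded-error computation in the random-query model. ECCC TR23-084.

[7] S. Garg, J. Sundaresan, S. Velusamy. XOR-functions and beyond in the random query model. arXiv:2611.04353.

[8] P. Gopalan, R. Meka, P. Raghavendra, M. Singhal, A. Wigderson. The communication complexity of distributed estimation. arXiv:2511.21015.

[9] A. Marsden, V. Sharan, A. Sidford, G. Valiant. Efficient convex optimization requires superlinear memory. COLT, 2022.

[10] M. Menart, A. Nikolov, O. Shamir. Stronger memory-query tradeoffs for convex optimization. arXiv:2607.24827.

[11] A. Chakrabarti, O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. arXiv:1009.3460.

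[12] T. Vidick. A concentration inequality for the overlap of a vector on a large set. Chicago J. Theor. Comput. Sci., 2012.

[13] Y. Polyanskiy, Y. Wu. Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*, 2017.

[14] M. Göös, S. Lovett, R. Meka, T. Watson, D. Zuckerman. Rectangles are nonnegative juntas. SIAM J. Comput., 2016.

[15] M. Blondel, O. Teboul, Q. Berthet, J. Djolonga. Fast differentiable sorting and ranking. ICML, 2020.

[16] R. Barlow, D. Bartholomew, J. Bremner, H. Brunk. *Statistical Inference under Order Restrictions.* Wiley, 1972.

[17] M. Giles. Multilevel Monte Carlo path simulation. Operations Research, 2008.

[18] D. Levy, Y. Carmon, J. Duchi, A. Sidford. Large-scale methods for distributionally robust optimization. NeurIPS, 2020.

## A Theoretical Details

### A.1 Proof of Lemma 1

**Windows.** For $0\le t\le\lfloor n/m\rfloor-5$, let $\delta_t=s((t+2)m/n)-s((t+1)m/n)$. These numbers sum to at least $\omega-5\Gamma m/n\ge\omega/2$, and each is at most $\Gamma m/n$. Those below $\omega m/(4n)$ contribute at most $\omega/4$. Hence at least $\omega n/(4\Gamma m)\ge5k$ of them are at least $\omega m/(4n)$.

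Choose $k$ such indices $t_j$ in one residue class modulo 5, and put $o_j=t_jm$. The rank windows $(o_j,o_j+5m]$ are disjoint. Define

$$W_j(t)=\sum_{i=o_j+t+1}^{o_j+t+2m}\sigma_i,\qquad V_j(t)=W_j(t)-W_j(0).$$

For $0\le t<m$,

$$V_j(t+1)-V_j(t)=\sigma_{o_j+t+2m+1}-\sigma_{o_j+t+1}\in\Big[\frac{\delta_{t_j}}n,\frac{2\Gamma m}{n^2}\Big]. \tag{4}$$

The lower endpoint is at least $\Delta$.

**Losses.** Put $\Lambda=(4+16\nu)\Gamma m/n$. A loss with *slope* $\alpha$ and *tier* $t$ is $w^2/2+\alpha w+\Lambda t$. Window $j$ receives three kinds of losses:

- $m$ losses of slope 0, the $i$-th having tier $t_j$ if $a_{ji}=1$ and tier $t_j+2$ otherwise;
- $2m$ losses of slope $x_j$ and tier $t_j+1$;
- $2m$ losses of slope $-x_jW_j(0)/W_j(3m)$ and tier $t_j+3$.

Each rank in $(tm,(t+1)m]$ outside the windows receives a loss of slope 0 and tier $t$. The losses that depend on $a$ get the last indices. All slopes lie in $[-1,1]$ and all tiers are at most $n/m$, so the bound $G_0$ holds.

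**The minimizer.** Order the losses by tier, and give each tier the average of $\sigma$ over its ranks. This defines $q\in\mathcal P(\sigma)$. The minimizer $w^\circ$ of $\sum_iq_i\ell_i$ is the right side of (3). It lies in $[-1,1]$, and (4) gives

$$|w^\circ|\le2k\Gamma m^2/n^2\le\Gamma m/n\le\Lambda/4.$$

At $w^\circ$, consecutive nonempty tiers therefore differ in loss by at least $\Lambda/2\ge8\nu\Gamma m/n$. A tier has at most $2m$ members, so the values of $nq_i$ on consecutive tiers differ by at most $4\Gamma m/n$. Thus $\ell_i(w^\circ)-2\nu nq_i$ is constant on each tier and nondecreasing across tiers.

By the rearrangement inequality, $q$ maximizes the inner product with this vector over $\mathcal P(\sigma)$. This is the optimality condition for the maximum in (1). Hence $(w^\circ,q)$ is a saddle point and $w^*=w^\circ$. ∎

### A.2 Proof of Lemma 2

First consider one bit. The function $\varphi$ has three values $\varphi(0),\varphi(1),\varphi(\perp)$, where $\perp$ means that the bit is unseen. Put

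$$h(a)=\tfrac23\varphi(\perp)+\tfrac13\varphi(a),\qquad\zeta=\tfrac12|h(1)-h(0)|.$$

Treat $J$ and $R$ as indicators and define

$$\tilde\varphi=\begin{cases}h(a),&J=0,\\ \min h+R\,(h(a)-\min h)/p,&J=1.\end{cases}$$

This function is nonnegative, ignores $a$ when $J=1$ and $R=0$, and satisfies $\mathbb E_R\tilde\varphi=h(a)$.

Its conditional mean given $J$ is $\mathbb E\varphi$. Its conditional variance is $\zeta^2$ for $J=0$ and at most $2\zeta^2/p$ for $J=1$. Hence $\operatorname{Var}\tilde\varphi\le3\zeta^2$. On the other hand, conditioning on whether the bit is seen gives $\operatorname{Var}\varphi\ge\frac13(3\zeta)^2=3\zeta^2$. The means agree, so $\mathbb E\tilde\varphi^2\le\mathbb E\varphi^2$.

For many bits, replace one coordinate at a time. At coordinate $i$, the old observation is $a_i$ or $\perp$. The new observation is $(J_i,R_i)$, together with $a_i$ unless $i\in J\setminus R$. Apply the one-bit construction separately for each fixed value of all the other observations.

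The coordinates are independent, both unconditionally and given $(a,J)$. Each replacement therefore preserves nonnegativity and the conditional mean given $(a,J)$, and does not increase the second moment. ∎

### A.3 Proof of Lemma 3

**The transcript.** Divide the run into $N$ stages, each with two parts.

In the first part, generate a list of $\mathrm{Poisson}(n\ln\frac32)$ uniform indices. Serve draws from the list until it is exhausted, the algorithm halts, or it starts a sweep. In the last case, continue up to the first loss that depends on $a$. In the second part, finish the sweep if one is in progress.

Record the states $\pi_\tau,\pi'_\tau$ after the two parts of stage $\tau$, each with a bit marking an unfinished sweep. Each record has $Q=2^{M+1}$ possible values. Let $\Pi$ be the list of records, and let $\pi'_0$ be the initial state.

A list has fewer than $n/3$ entries with probability at most $e^{-n/200}$. If no list is that short, every stage before halting makes at least $n/3$ queries. The algorithm then halts within $N$ stages, which gives property 1.

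The indices in one list form a $\frac13$-random set $I$. Consequently,

$$\Pr[\Pi=\pi\mid x,a]=b_\pi(a)\prod_{\tau=1}^N\mathbb E_I\,\varphi^{x,\pi'_{\tau-1},\pi_\tau}(I,a_I).$$

Here $b_\pi(a)\le1$ is the product of the transition probabilities of the second parts. The function $\varphi^{x,z,z'}$ is the probability that a first part moves from $z$ to $z'$, given $(I,a_I)$. In particular, $\sum_{z'}\varphi^{x,z,z'}=1$.

**The extended law.** Put $p=1/(2N)$. As a reference measure, take $x$, $a$ and $p$-random sets $J,R_1,\dots,R_N$ independently, with counting measure on transcripts. Using Lemma 2, define $\mathbb P$ by the density

$$b_\pi(a)\prod_{\tau=1}^N\tilde\varphi_\tau,\qquad\tilde\varphi_\tau:=\tilde\varphi^{x,\pi'_{\tau-1},\pi_\tau}(J,R_\tau,a). \tag{5}$$

Integrating out the sets $R_\tau$ recovers the true law of $(x,a,\Pi)$. In particular, $\mathbb P$ is a probability measure.

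Let $U=J\setminus\bigcup_\tau R_\tau$. Under the reference measure it is $p_0$-random, with $p_0=p(1-p)^N\ge1/(4N)$.

No $\tilde\varphi_\tau$ depends on $a_U$, and $b_\pi$ does not depend on $x$ or on the sets. Sum (5), with the reference weights, over the sets that produce a given $U$. The result is $b_\pi(a)$ times a function of $(x,\Xi)$. This proves property 2.

**Relative entropy.** The marginal density of $(x,a,J,R_\tau,\pi'_{\tau-1},\pi_\tau)$ is $\Pr[\pi'_{\tau-1}\mid x,a]\,\tilde\varphi_\tau\le\tilde\varphi_\tau$. Lemma 2 and $0\le\varphi\le1$ therefore give

$$\mathbb E_{\mathbb P}\tilde\varphi_\tau\le\sum_{z,z'}\mathbb E_{\rm ref}(\tilde\varphi^{x,z,z'})^2\le\sum_{z,z'}\mathbb E\,\varphi^{x,z,z'}=Q.$$

By Jensen's inequality, $\mathbb E_{\mathbb P}\ln\tilde\varphi_\tau\le\ln Q$. There are $Q^{2N}$ transcripts and $b_\pi\le1$. So the divergence from the reference law with a uniform transcript is at most $3N\ln Q\le3N(M+1)$. Passing from the sets to $U$ cannot increase it, which proves property 3. ∎

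### A.4 Proof of Theorem 1

Take $N=3P+1$ and $k=3N(M+1)$ in Lemma 1. For small $c$, the condition $MP^2\le cn$ ensures $m\ge125N$. Choose $x$ and $a$ uniformly and apply Lemma 3.

We may clip the algorithm's output to $[-1,1]$. Let $\tilde w$ be the output read from $\Pi$, or 0 if the run is unfinished. Write $\mathsf H$ for entropy and $\mathsf h$ for differential entropy, both under $\mathbb P$.

**Entropy given $\Xi$.** By the chain rule and conditional independence,

$$D_0+D_x+D_a=\mathrm{KL}(\mathbb P\|\mathbb Q)\le k.$$

Here $D_0$ is the divergence for $\Xi$. The terms $D_x$ and $D_a$ are the expected conditional divergences of $x$ and $a_U$ from uniform. Thus $\mathsf h(x\mid\Xi)=k\ln2-D_x$.

Let $U_j$ count the positions of $U$ in row $j$. Under $\mathbb Q$, given $\Xi$, the sums $\bar a_j$ are independent shifted binomials, with point probabilities at most $(1+U_j)^{-1/2}$. Data processing gives

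$$\mathsf H(\bar a\mid\Xi)\ge\tfrac12\sum_j\mathbb E_{\mathbb P}\ln(1+U_j)-D_a.$$

Under $\mathbb Q$, the $U_j$ are independent $\mathrm{Bin}(m,p_0)$ variables, so $\mathbb E_{\mathbb Q}(1+U_j)^{-1}\le1/(mp_0)$. The variational inequality for relative entropy yields

$$-\sum_j\mathbb E_{\mathbb P}\ln(1+U_j)\le D_0+\ln\mathbb E_{\mathbb Q}\prod_j(1+U_j)^{-1}\le D_0-k\ln(mp_0).$$

Combining these bounds and using $4p_0\ge1/N$,

$$\mathsf h(x\mid\Xi)+\mathsf H(\bar a\mid\Xi)\ge\frac k2\ln\frac mN-k. \tag{6}$$

**Variance given $\Xi$.** Let $\tilde V_j=V_j(\bar a_j)+\xi_j$, with independent $\xi_j$ uniform on $[-\Delta/2,\Delta/2]$. The values of $V_j$ are $\Delta$-separated, so $\mathsf h(\tilde V\mid\Xi)=\mathsf H(\bar a\mid\Xi)+k\ln\Delta$.

Given $\Xi$, the vectors $x$ and $\tilde V$ are independent. If their conditional covariances are $\Sigma$ and $\Sigma'$, then

$$\operatorname{Var}(\langle x,\tilde V\rangle\mid\Xi)\ge\operatorname{tr}(\Sigma\Sigma')\ge k(\det\Sigma\,\det\Sigma')^{1/k}.$$

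A vector in $\mathbb R^k$ with covariance $\Sigma$ and differential entropy $\mathsf h$ satisfies $(\det\Sigma)^{1/k}\ge e^{2\mathsf h/k}/(2\pi e)$. Since $\tilde w$ is a function of $\Xi$, Jensen's inequality and (6) give

$$\mathbb E(\tilde w+\langle x,\tilde V\rangle)^2\ge\frac{km\Delta^2}{4\pi^2e^4N}\ge\frac{km\Delta^2}{2200N}.$$

By (3), the left side equals $\mathbb E(\tilde w-w^*)^2+k\Delta^2/36$. As $m\ge125N$,

$$\mathbb E(\tilde w-w^*)^2\ge\frac{km\Delta^2}{4400N}\ge\frac{c_1}{nM^2P^3},$$

where $c_1>0$ depends only on $\omega$ and $\Gamma$. The last step uses $m\ge\omega n/(40\Gamma k)$.

Unfinished runs contribute at most $Ne^{-n/200}\le4ne^{-n/200}$. The bound above is at least $c_1n^{-3}$, and $n\ge1/c$. For small $c$, at least half of the bound therefore remains for $\hat w$. Some fixed $(x,a)$ has at least the average error. ∎

### A.5 Proof of Lemma 4

Let $\mathcal B=\{j_0+1,\dots,j_1\}$ be either all ranks or the ranks of one cell. In this proof, $y$ denotes the fit over $\mathcal B$, so $|y_i|\le\rho$.

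Extend $s$ to $\mathbb R$ with slope $\Gamma$ outside $[0,1]$, and put $S(\alpha)=\int_0^\alpha s$. Its conjugate $S^*$ is finite and $1/\Gamma$-strongly convex. Define

$$\Psi(z)=\frac{j_0z}n+\frac1n\sum_{i\in\mathcal B}(z-u_i)_+,\qquad\Phi_c(z)=S^*(z-c)-\Psi(z).$$

**Step 1: a minimizer of $\Phi_c$.** We have

$$\Phi_c(z)=\min_{j_0\le j\le j_1}\Big\{S^*(z-c)-\frac{jz}n+\frac1n\sum_{j_0<i\le j}u_i\Big\}.$$

For fixed $j$, the expression in braces is minimized at $z=c+s(j/n)$. Its minimum is $\frac1n\sum_{j_0<i\le j}(u_i-n\sigma_i-c)$ plus a term independent of $j$. By (F2), a joint minimizer is

$$j(c)=j_0+\#\{i\in\mathcal B:y_i\le c\},\qquad z(c)=c+s(j(c)/n).$$

Optimality in $j$ gives $u_i\le z(c)$ if $y_i\le c$, and $u_i\ge z(c)$ otherwise. Also, $z(c)-c$ is nondecreasing. Hence, for $\theta>0$,

$$c\ge y_i+\theta\ \Rightarrow\ z(c)\ge u_i+\theta,\qquad c\le y_i-\theta\ \Rightarrow\ z(c)\le u_i-\theta. \tag{7}$$

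**Step 2: a robust test.** Suppose that $|\bar u-u_i|\le\eta$. Suppose also that, on an interval containing $\bar u$ and $[-2\rho,2\rho]$,

$$|\hat\Psi(z)-\Psi(z)+\Psi(\bar u)|\le\eta(|z-\bar u|+\eta). \tag{8}$$

Put $\theta=3(1+\Gamma)\eta$. For $c\in[-\rho,\rho]$, minimize $S^*(z-c)-\hat\Psi(z)$ over that interval.

If $c\ge y_i+2\theta$, then (7) gives $z':=z(c-\theta)\ge\bar u+2\eta$. By strong convexity, $\Phi_c-\Phi_{c-\theta}$ has slope at most $-\theta/\Gamma$. Since $z'$ minimizes $\Phi_{c-\theta}$, every $z\le\bar u$ satisfies

$$\Phi_c(z)-\Phi_c(z')\ge\frac\theta\Gamma(z'-z)>3\eta(z'-z).$$

The errors (8) at $z$ and $z'$ total at most $2\eta(z'-z)$. So the approximate minimum lies to the right of $\bar u$. Symmetrically, it lies to the left if $c\le y_i-2\theta$.

Bisection on $c$ with this test returns $y_i$ within $O(\eta)$. Each round may use a new $\hat\Psi$.

**Step 3: scanning one interval.** Put $\beta=|\mathcal B|/n$. The right derivative of $\Psi$ is $(j_0+\#\{i\in\mathcal B:u_i\le z\})/n$. The table determines it except for the contribution of the cell containing $z$.

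Take one uniform sample from $\mathcal B$. Estimate the missing contribution by $\beta$ if the sample lies in that cell and is at most $z$, and by 0 otherwise. This estimate is unbiased, is bounded by $\beta$, and has variance at most $2\beta/K$.

To scan an interval of length $\lambda$, cut it into $T\le n$ equal steps. On each step, use as slope a fresh estimate at its starting point. The derivative has total variation $\beta$, so discretization contributes at most $\lambda\beta/T$. By Bernstein's inequality and a union bound, with probability $1-n^{-20}$ the accumulated error throughout the interval is at most $\epsilon\lambda$, where

$$\epsilon=C\ln n\Big(\sqrt{\frac\beta{KT}}+\frac\beta T\Big).$$

A scan stores only its position, its running integral and the running minimum needed by the test.

**Step 4: the procedures.** On each side of $\bar u$, use the intervals at distances $[0,\eta],[\eta,2\eta],[2\eta,4\eta],\dots$ until $[-2\rho,2\rho]$ is covered. Scan all of them outward, in parallel, on the same samples. Let $C'$ be a large constant.

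For LOCAL, take $T=4^r$ and $\eta=C'2^{-r}\ln n/K$. Since $\beta\le2/K$, we have $\epsilon\le\eta/2$. Join the scans by adding their totals outward from $\bar u$. The error at $z$ is at most $\epsilon(2|z-\bar u|+\eta)$, which gives (8).

For GLOBAL, take $\bar u=u_i$, $T=n$ and $\eta=C'2^{-t}\ln n/\sqrt{nK}$. Cut every interval into $2^t$ equal pieces. One sweep computes $\Psi$ at all their endpoints. Scan each piece from its known starting value. The error at $z$ is at most $\epsilon2^{-t}(|z-\bar u|+\eta)$, which again gives (8).

Both procedures use $O(\ln n)$ bisection rounds. They run $O(\ln n)$ and $O(2^t\ln n)$ simultaneous scans, respectively. The outputs are bounded, so failures add $O(n^{-10})$ to the mean squared error. The test has margin at least $2\eta^2=\Omega(n^{-3})$, so $O(\ln n)$ bits per number suffice. ∎

### A.6 Proof of Theorem 2

**Accuracy of the estimates.** Let $y_l^-$ and $y_l^+$ be the values of the global fit $y$ at the ends of cell $l$. On that cell, $y$ is the best nondecreasing fit with values in $[y_l^-,y_l^+]$, since a better one would improve the global fit. By (F3), it equals $y^{(l)}$ clipped to this interval. By (F1), $y_l^+-y_l^-\le1/K$.

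Clipping is 1-Lipschitz in the maximum norm of its three arguments, and $4^r\le2n/K$. Lemma 4 thus gives, for $-1\le r\le r_l$ and $0\le t\le t^*$,

$$\mathbb E(Y_r(i)-y_i)^2=\tilde O(4^{-r}K^{-2}),\qquad\mathbb E(Z_t(i)-y_i)^2=\tilde O(4^{-t}/(nK)). \tag{9}$$

**Gradient error.** Condition on step 1 and on the batch of draws that defines the $Z_t$. The sampled terms in steps 3–5 are then independent, and their expectations telescope. The conditional mean of $v$ is

$$\frac1n\sum_i(u_i-Z_{t^*}(i))\nabla\ell_i.$$

By (F1), (9) and $4^{t^*}\ge K$, its mean squared distance from $\nabla f(w)$ is $\tilde O(1/(nK^2))$.

Bound each conditional variance by a second moment and use (9). In expectation, the contributions are as follows.

- Each $\frac{n_l}nE_{l,r}$ contributes $\frac{n_l^2}{n^2}\cdot\frac{\tilde O(4^{-r}K^{-2})}{n_l4^{-r}}=\tilde O\big(\frac{n_l}{n^2K^2}\big)$.
- Each $\frac{n_l}nE'_l$ contributes the same amount, because $4^{r_l}>n_l/4$ and $n_l\le2n/K$.
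- Each $E''_t$ contributes $\frac{\tilde O(4^{-t}/(nK))}{K2^{-t}}=\tilde O\big(\frac1{nK^2}\big)$.

Since $\sum_ln_l=n$ and there are $O(\ln n)$ levels,

$$\mathbb E\|v-\nabla f(w)\|^2\le\delta^2,\qquad\delta^2=\tilde O(1/(nK^2)). \tag{10}$$

**Memory and queries.** Run one process per cell, feeding it the draws that fall in that cell. These subsequences are independent, and each consists of independent uniform samples from its cell.

In step 3, a process first samples an index and remembers only its level-$r$ bin. The bins are nested, so this is enough to compute $Y_r-Y_{r-1}$. It then waits for the next sample in the same bin, and adds that sample's weighted gradient to one shared accumulator. This produces the required joint law without storing any individual gradient.

A wait has mean at most the number of bins, $2^r$, counted in samples from the cell. It exceeds $Cn_l\ln n$ with probability at most $n^{-C}$. The waits of one cell are independent and have total mean $O(n_l)$. A Chernoff bound for the truncated waits shows that they total $O(n_l\ln^2n)$, except with probability $n^{-20}$.

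The LOCAL calls of the cell also use $O(n_l\ln^2n)$ samples. By another Chernoff bound, $O(n\ln^2n)$ draws finish all cells, except with probability $O(n^{-10})$. If this budget runs out, set $v=0$. This preserves (10).

Steps 1, 4 and 5 use $O(K)$ stored values and indices. Steps 4 and 5 select their indices in one sweep, by reservoir sampling, and fetch their gradients in another. At level $t$ there are $O(\lceil K2^{-t}\rceil)$ GLOBAL calls, each using $\tilde O(2^t)$ bits, and they share their queries. The first sum in step 6 takes one sweep. One iteration therefore costs $\tilde O(n)$ queries and $\tilde O(d+K)$ bits.

**Outer iteration.** On the unit ball, $f$ is $\mu$-strongly convex. It is also $L_f$-smooth, by (F1) and non-expansiveness of projection. Thus $w\mapsto w-\nabla f(w)/L_f$ is a contraction with factor $1-\mu/L_f$. The proximal map is non-expansive, so (10) and Minkowski's inequality give

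$$\big(\mathbb E\|w^+-w^*\|^2\big)^{1/2}\le\Big(1-\frac\mu{L_f}\Big)\big(\mathbb E\|w-w^*\|^2\big)^{1/2}+\frac\delta{L_f}.$$

Store vectors with $O(\ln(nd))$ bits per coordinate, and round iterates toward zero so that they stay in the ball. This adds $O(n^{-4})$ per iteration. After $O((L_f/\mu)\ln n)$ iterations, the root mean squared error is at most $\delta/\mu+O(n^{-2})$. ∎
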